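# Tight Limits on Distance-Generating Functions for Extensive-Form Game Solving

Claude

*Autonomous unpublished manuscript*

We study how far the convergence guarantee of mirror prox for two-player zero-sum extensive-form games can be improved by changing its distance-generating function. We allow every convex function that globally satisfies the three-point inequality behind that guarantee. It need not be dilated, strongly convex, or separable across the players. Consider perfect-recall games with payoffs in $[-1,1]$, at most $d\ge2$ decisions per play, and at most $m$ actions per decision. If the function may depend on the game tree but must serve all payoffs, the best worst-case constant in the $1/T$ rate has order $(\ln m)^{d-1/2}$. If it may also depend on the payoffs, the order is $(\ln m)^{d-1}$. Both statements hold up to absolute constant factors once $m$ is large in terms of $d$.

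The lower bounds hold on perfect-information trees. They also give binary-action games with $N$ leaves on which the constant is $\Omega(N^{0.18})$. For steep functions and step sizes no larger than the guaranteed one, we turn the first bound into a lower bound on the iterations actually performed. The matching upper bounds do not depend on the number of information sets, and they assume exact prox-mappings.

Additional Key Words and Phrases: Extensive-form game; mirror prox; dilated entropy; lower bounds; martingales

## 1. INTRODUCTION

Extensive-form games (EFGs) describe strategic interactions that unfold over time under uncertainty. With two players, zero-sum payoffs and perfect recall, their equilibria are the saddle points of a bilinear function on a product of two polytopes, called treeplexes [von Stengel 1996; Hoda et al. 2010]. First-order methods such as mirror prox (MP) [Nemirovski 2004] approach a saddle point at rate $O(1/T)$. The constant in this rate is the width of a suitably scaled *distance-generating function* (d.g.f.).

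Kroer et al. [2015] gave the first explicit bound on this constant for general treeplexes. For a treeplex with simplices $S_Q$, depth $d_Q$ and largest $\ell_1$ norm $M$, their dilated entropy function has width at most $|S_Q|\,d_Q\,2^{d_Q}M\log m$ at strong convexity modulus one. Later work removed every factor except $M\log m$, and showed near-optimality among functions that are strongly convex in a natural norm [Fan et al. 2024].

These constructions make two choices that MP does not require. The d.g.f. is a sum of one strongly convex function per player, and it is built from the treeplexes alone. We drop both restrictions and ask what remains of the bound. Our only requirement is that the three-point inequality used in the analysis of MP holds throughout the domain.

For payoffs in $[-1,1]$, at most $d\ge2$ decisions per play, and at most $m$ actions per decision, the answer depends on what the designer of the d.g.f. may inspect.

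| The d.g.f. may depend on | Order of the best worst-case width |
|---|---|
| the two treeplexes | $M\ln m$ |
| the game tree, including chance probabilities | $(\ln m)^{d-1/2}$ |
| the game tree and the payoffs | $(\ln m)^{d-1}$ |

The last two rows are our main result. As written, they require $m$ to be large in terms of $d$. They hold for all $d$ simultaneously if the base $\ln m$ is replaced by $(1\pm o(1))\ln m$. In the first row the upper bound is that of Fan et al. [2024], and we show that coupling the players does not improve it in the worst case.

Thus the factors $|S_Q|$ and $M$ can be removed entirely, but any bound that omits them must be exponential in the depth, with base asymptotically at least $\ln m$. Not knowing the payoffs costs a further factor of order $\sqrt{\ln m}$.

## 2. RELATED WORK

Hoda et al. [2010] introduced dilated d.g.f.s. Kroer et al. [2020] improved the bound of Kroer et al. [2015] to $O(2^{d_Q}M^2\log m)$, and Farina et al. [2021] removed the exponential factor. Fan et al. [2024] obtained $\ln|\mathcal V|\le M\ln m$, where $\mathcal V$ is the set of reduced pure strategies. They proved near-optimality through a regret lower bound, which Soleymani et al. [2026] sharpened to order $\sqrt{T\ln|\mathcal V|}$ for large $T$. These lower bounds concern one player facing an adversary. They do not constrain a function of both strategies.

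Sherman [2017] showed that such a coupled function can have logarithmic width when one domain is a box and the other a simplex. Cohen et al. [2021] and Jambulapati and Tian [2023] formulated the general conditions that we use. Our upper bound carries Sherman's idea to trees of any depth. Entropy weighted by both players' reach probabilities also appears, as a payoff perturbation, in Perolat et al. [2021].

Testing a convex function on martingales is a classical technique [Burkholder 1981], used for mirror descent by Srebro et al. [2011]. The closest antecedent of our lower bound is Qiu [2012]. By nesting martingales, he proved that the unconditional martingale difference constants of iterated $\ell_p(\ell_q)$ spaces, $p\ne q$, grow exponentially with the number of layers. We borrow the nesting idea. To our knowledge, the consequences for d.g.f.s, the sharp base, and the half-integer exponent are new.

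Kornowski and Shamir [2024] and Karmarkar et al. [2026] study a different question: how many matrix-vector products an arbitrary algorithm needs for a matrix game, as a function of the accuracy.

### 2.1. Sequence form

A *game tree* specifies the moves, the information sets, and positive chance probabilities. We assume perfect recall. A *game* adds a payoff $u_h\in[-1,1]$, paid by player 1 to player 2, at each leaf $h$. The bounds $d$ and $m$ refer to the decisions of the two players. Chance moves are unrestricted.

Let $\mathcal X,\mathcal Y$ be the sequence-form strategy spaces, including a coordinate for the empty sequence. For a node $h$, let $c_h,x_h,y_h$ be the products of the move probabilities of chance, player 1 and player 2 on the path to $h$. The node is reached with probability $\pi_h=c_hx_hy_h$, and the expected payoff is

$$\langle x,Ay\rangle=\sum_{h\text{ leaf}}u_hc_hx_hy_h .$$

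We write $\sigma_h$ for the action distribution at a decision node. At a node of player 1, $\sigma_h(a)=x_{ha}/x_h$.

## 3. OPTIMIZATION SETUP

Let $\mathcal Z=\mathcal X\times\mathcal Y$. Its relative interior $\mathcal Z^o$ consists of the points with positive coordinates. The operator $F(x,y)=(Ay,-A^Tx)$ is linear and satisfies $\langle F(e),e\rangle=0$. Accuracy is measured by

$$\epsilon_{\rm sad}(x,y)=\max_{y'}\langle x,Ay'\rangle-\min_{x'}\langle x',Ay\rangle .$$

A *d.g.f.* is a continuous convex function $\omega:\mathcal Z\to\mathbb R$ that is differentiable on $\mathcal Z^o$. We use the following terms.

- *Bregman distance*: $V_z(z')=\omega(z')-\omega(z)-\langle\nabla\omega(z),z'-z\rangle$.
- *Width*: $\max\omega-\min\omega$.
- *Steepness*: at each point of $\mathcal Z\setminus\mathcal Z^o$, the derivative toward any point of $\mathcal Z^o$ is $-\infty$. Every minimizer of $\omega$ plus a linear function then lies in $\mathcal Z^o$.

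For steep $\omega$, MP starts at a minimizer $z_1$ of $\omega$ and computes

$$v_t\in\operatorname*{argmin}_{z}\{\gamma_t\langle F(z_t),z\rangle+V_{z_t}(z)\},\qquad z_{t+1}\in\operatorname*{argmin}_{z}\{\gamma_t\langle F(v_t),z\rangle+V_{z_t}(z)\}.$$

It outputs the $\gamma$-weighted average of the points $v_t$.

*Definition* 3.1. A d.g.f. is *admissible* for a game if, for all $z,z',z''\in\mathcal Z^o$,

$$\langle F(z')-F(z),z'-z''\rangle\le V_z(z')+V_{z'}(z''). \tag{1}$$

It is *weakly admissible* if (1) holds with $V_z(z'')$ added to the right-hand side.

These conditions are relative Lipschitzness [Cohen et al. 2021] and its relaxed form [Jambulapati and Tian 2023], with the step size absorbed into $\omega$.

FACT 3.2.

(i) *If $\omega$ is steep and admissible with width $W$, then $T$ iterations of MP with $\gamma_t=1$ give $\epsilon_{\rm sad}\le W/T$* [Cohen et al. 2021, Proposition 1].

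(ii) *If $\omega$ is 1-strongly convex and $F$ is $\mathcal L$-Lipschitz in some norm, then $\mathcal L\omega$ is admissible* [Cohen et al. 2021, Lemma 1].

(iii) *Sherman's area convexity, namely (1) with right-hand side $\omega(z)+\omega(z')+\omega(z'')-3\omega(\frac{z+z'+z''}3)$, implies weak admissibility* [Jambulapati and Tian 2023, Section 2.4].

Subtracting an affine function preserves admissibility. By (ii), our lower bounds therefore apply to the product of set width and Lipschitz constant in Kroer et al. [2015], for every choice of norm and d.g.f.

## 4. THE OPTIMAL SET WIDTH

Let $\kappa_{\rm tree}(m,d)$ be the supremum, over game trees, of the infimum width of a steep d.g.f. that is admissible for all payoffs on the tree. Let $\kappa_{\rm game}(m,d)$ be the supremum, over games, of the infimum width of a steep d.g.f. that is admissible for that one game. Our main result is:

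THEOREM 4.1. *There are functions $R(m)=\ln m-O(\ln\ln m)$ and $K(m)=\ln m+O(\sqrt{\ln m}\,\ln\ln m)$ such that, for all $d\ge2$ and $m\ge40$,*

$$\frac{R(m)^{d-1/2}}{300}\le\kappa_{\rm tree}(m,d)\le42\,K(m)^{d-1/2},$$

$$\frac{R(m)^{d-1}}{300}\le\kappa_{\rm game}(m,d)\le170\,K(m)^{d-1}.$$

*The lower bounds hold on perfect-information trees without chance, and they apply to all weakly admissible d.g.f.s, steep or not.*

We prove the lower bounds in Section 5 and the upper bounds in Section 6.

## 5. GAME TREES THAT FORCE A LARGE WIDTH

Fix integers $q,b\ge1$ and $\ell,d\ge2$. Put $r=q\ell$, $n=q2^\ell$, and

$$R=\ell\sum_{i=q+1}^{2q}\frac1i,\qquad\text{so that}\qquad \ell\Big(\ln2-\frac1{2q}\Big)\le R\le\ell\ln2. \tag{2}$$

Let $\Gamma$ be the following perfect-information tree. The players alternate for $d$ decisions, and player 1 moves last. The *height* of a decision node is the number of decisions left, including its own.

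At heights two and above, the action set is $[r+1]\times[n]$, and we call the first coordinate of an action its *group*. At height one, the action set is $\{\pm1\}^b$. For $i\in[b]$, the payoff $u^i$ is the $i$th sign of the last action.

THEOREM 5.1. *A d.g.f. on $\Gamma$ that is weakly admissible for each of $u^1,\dots,u^b$ has width at least $\sqrt b\,R^{d-1}/300$.*

To obtain the lower bounds of Theorem 4.1, let $q=\ell$ be the largest integer with $(\ell^2+1)\ell2^\ell\le m$. The resulting value $R(m)$ is $\ln m-O(\ln\ln m)$ by (2). For $\kappa_{\rm game}$, take $b=1$, so that there is only one payoff function. For $\kappa_{\rm tree}$, take $b=\ell\ge R(m)$.

### 5.1. Preliminaries for the proof of Theorem 5.1

A *test* is a finite probability space with a filtration $(\mathcal F_t)$, starting from the trivial $\sigma$-field, in which some steps are *marked*. A marked step $t$ comes with a game on $\mathcal Z$, whose operator is $F_t$. It also comes with two $\mathcal F_t$-measurable signs $s_t,s'_t$ that are independent and uniform given $\mathcal F_{t-1}$.

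For a random point $\zeta\in\mathcal Z$ on this space, define

$$e_t=\mathbb E[s_t\zeta\mid\mathcal F_{t-1}],\qquad e'_t=\mathbb E[s'_t\zeta\mid\mathcal F_{t-1}],\qquad G(\zeta)=\mathbb E\sum_{t\text{ marked}}\langle F_t(e_t),e'_t\rangle .$$

We call $G(\zeta)$ the *gain*.

LEMMA 5.2. *If $\omega$ is weakly admissible for every game in a test, then $\mathbb E\,\omega(\zeta)-\omega(\mathbb E\zeta)\ge|G(\zeta)|/16$.*

PROOF. By shrinking $\zeta$ toward an interior point and using continuity, we may assume $\zeta\in\mathcal Z^o$. Let $\zeta_t=\mathbb E[\zeta\mid\mathcal F_t]$. By Jensen's inequality, $\mathbb E\,\omega(\zeta_t)$ is nondecreasing and at most $\mathbb E\,\omega(\zeta)$. It therefore suffices to bound the increase at a marked step.

Condition on $\mathcal F_{t-1}$, drop the index $t$ from $e_t,e'_t,F_t$, and put $z=\zeta_{t-1}$ and $f=V_z$. The expected increase is $J=\mathbb Ef(\zeta_t)$. The points $z\pm e$ are the conditional means of $\zeta_t$ given $s_t$, so

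$$f(z+e)+f(z-e)\le2J .$$

The same holds for $e'$.

Take $z'=z+e/4$ and $z''=z+e'/2$. The left-hand side of (1) equals $-\langle F(e),e'\rangle/8$. The tangent inequality for $f$ at $z'$, evaluated at $2z'-z''$, gives

$$V_{z'}(z'')\le f(z'')+f(2z'-z'')-2f(z').$$

The point $2z'-z''$ is the midpoint of $z+e$ and $z-e'$. Since $f$ is convex and nonnegative with $f(z)=0$, weak admissibility yields

$$-\tfrac18\langle F(e),e'\rangle\le2f(z'')+f(2z'-z'')\le f(z+e')+\tfrac12f(z+e)+\tfrac12f(z-e').$$

Averaging with the same inequality for $(-e,-e')$ gives $-\langle F(e),e'\rangle/8\le2J$. Replacing $e'$ by $-e'$ gives the other sign. Hence $J\ge|\langle F(e),e'\rangle|/16$. □

Theorem 5.1 follows from Lemma 5.2 and the next lemma, since $16\cdot17<300$.

LEMMA 5.3. *There is a test on $\Gamma$ using only $u^1,\dots,u^b$, and a random point $\zeta$, with $G(\zeta)\ge\sqrt b\,R^{d-1}/17$.*

### 5.2. Proof of Lemma 5.3

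We build a martingale of strategy profiles, starting from uniform play, and let $\zeta$ be its last value. The idea is that one player's random move can restore the other player's uncertainty at the nodes that remain in use. The opposite change is placed at nodes that are no longer reached.

In each step, each player changes action distributions at no more than one height, and every changed distribution keeps its conditional mean. A sequence-form strategy is affine in the distributions at any one height when the others are fixed. The process is therefore a martingale in $\mathcal Z$.

**The procedure.** We define $\textbf{Run}(B,U,\theta)$, where $B$ is a set of nodes of a common height $j\ge2$, $U$ is a set of at least two groups, and $\theta\in(0,1]$. It requires that each node of $B$ plays $\mathrm{Unif}(U\times[n])$, and that all nodes below these actions play uniformly. It treats all nodes of $B$ identically.

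The first step draws $g\in U$ uniformly, sets $C=[n]$, and makes each node of $B$ play

$$(1-\theta)\,\mathrm{Unif}\big((U\setminus\{g\})\times[n]\big)+\theta\nu,\qquad \nu=\mathrm{Unif}(\{g\}\times C). \tag{3}$$

The mean is preserved by symmetry. From then on, only $\nu$ changes at these nodes. Whenever $C$ is replaced, $\nu$ becomes uniform on the new set $\{g\}\times C$. The children of $B$ reached by actions in $\{g\}\times C$ are called *active*.

Suppose that all active children play $(1-\alpha)\tau+\alpha\tau'$. A *restoring step* with parameter $\alpha$ does two things at once:

- It replaces $C$ by a uniformly random subset of size $(1-\alpha)|C|$.
- It switches the children that stay active to $\tau$, and those just dropped to $\tau'$.

Each child stays with probability $1-\alpha$, so the children's means are preserved. The mean of $\nu$ is preserved by symmetry.

*Height $j\ge3$.* Let $\theta_1,\dots,\theta_r$ be the list $\frac1{2q},\frac1{2q-1},\dots,\frac1{q+1}$ repeated $\ell$ times. Its sum is $R$. Set $U'=[r+1]$, and for $t=1,\dots,r$ do the following.

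1. Call $\textbf{Run}(\text{active children},U',\theta_t)$, and delete from $U'$ the group drawn by that call.
2. By (3), the active children now play $(1-\theta_t)\mathrm{Unif}(U'\times[n])+\theta_t\nu'$ for a common $\nu'$. Apply a restoring step with parameter $\theta_t$.

Below the nodes on which it is called, a call changes only the subtrees of the group it draws. The requirement of the next call therefore holds. Also $|U'|=r+2-t\ge2$ at call $t$.

One pass through the list takes $|C|$ from a value $2qk$ through $(2q-1)k,\dots,qk$. All these sizes are integers because $n=q2^\ell$.

*Height $j=2$.* For a sign string $w$ of length at most $b$, let $\tau_w$ be the equal mixture of the uniform distribution on $\{\pm1\}^b$ and the uniform distribution on the strings beginning with $w$. Then $\tau_\emptyset$ is uniform, and $\tau_w$ is the average of $\tau_{(w,1)}$ and $\tau_{(w,-1)}$.

Put $\delta=1/(2\sqrt b)$, and repeat the following round $\lfloor\ell/2\rfloor$ times.

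1. Split $C$ into equal halves $C_+,C_-$. Set $p=0$ and $w=\emptyset$.
2. For $i=1,\dots,b$, take a marked step with payoff $u^i$ and signs $s,s'$. Replace $p$ by $p+s\delta(1-|p|)$, and append $s'$ to $w$. Let $\nu$ spread mass $(1\pm p)/2$ uniformly over $\{g\}\times C_\pm$. Let the children indexed by $C_\pm$ play $\tau_{\pm w}$.
3. Replace $C$ by $C_\pm$ with probability $(1\pm p)/2$.
4. The active children now play the equal mixture of the uniform distribution and one common pure action. Apply a restoring step with parameter $1/2$, returning the remaining children to uniform play.

All these steps preserve means, and $p$ stays in $[-1,1]$. A round divides $|C|$ by four, so the required sizes are integers. At every height, the number and order of the steps do not depend on the random outcomes. We have therefore defined a test.

**The gain.** Let $\pi(B)$ be the probability of reaching $B$. It is constant during a call on $B$, and the active children are reached with total probability $\theta\pi(B)$. We show by induction that the expected gain of a call at height $j$, given the past, is at least

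$$\theta\,\pi(B)\,\sqrt b\,R^{j-1}/17. \tag{4}$$

*Base case.* At a marked step, $y$ moves by $s$ times a vector determined by the past, and $x$ moves by $s'$ times such a vector. Thus $\langle F(e),e'\rangle$ is the coefficient of $ss'$ in the new expected payoff.

Under $u^i$, a child indexed by $C_\pm$ has conditional expected payoff $\pm s'/2$. With $p$ denoting its value before the step, the active children contribute

$$\theta\pi(B)\,\big(p+s\delta(1-|p|)\big)\,s'/2 .$$

The probabilities of all other leaves are unchanged. The coefficient of $ss'$ is therefore $\theta\pi(B)\delta(1-|p|)/2$.

Within a round, $p$ is a martingale with $\mathbb Ep^2\le b\delta^2=1/4$, so $\mathbb E(1-|p|)\ge1/2$. A round thus gains at least $\theta\pi(B)\sqrt b/8$ in expectation. Finally, $\lfloor\ell/2\rfloor\ge\ell/3\ge R/(3\ln2)$ and $24\ln2<17$. This proves (4) for $j=2$.

*Inductive step.* Call $t$ is made on a set reached with probability $\theta\pi(B)$, and it has parameter $\theta_t$. Summing (4) for height $j-1$ and using $\sum_t\theta_t=R$ gives (4) for height $j$.

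The call $\textbf{Run}(\{\text{root}\},[r+1],1)$ proves the lemma. □

### 5.3. Functions built from the treeplexes alone

The same tool gives the first row of the table in Section 1.

THEOREM 5.4. *Let $m=2^b$, and let $\mathcal X$ and $\mathcal Y$ each be a product of $M$ simplices with $m$ vertices. A d.g.f. that is weakly admissible for all games with these strategy spaces has width at least $M\log_2m/16$.*

PROOF. For $(k,i)\in[M]\times[b]$, consider the following game. Chance announces an index in $[M]$, and each player chooses a string in $\{\pm1\}^b$ without seeing the other's choice. If the index is $k$, the payoff is the product of the two $i$th signs. Otherwise it is zero. Let the probability of $k$ tend to one. Weak admissibility passes to the limiting operator.

Start from uniform play and take one marked step for each pair $(k,i)$, using this operator. The step fixes the $i$th sign at index $k$ to $s'$ for player 1 and to $s$ for player 2. The new expected payoff is $ss'$, so each of the $Mb$ steps gains one. Apply Lemma 5.2. □

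### 5.4. Iterations of the mirror prox algorithm

Theorem 5.1 limits the guarantee that a d.g.f. provides. We next bound the iteration count itself.

Let $\Gamma^+$ begin with a uniform chance move among three copies of $\Gamma$, numbered $0,1,2$. Both players observe all decisions. Player 1 cannot distinguish copies 0 and 1, and player 2 cannot distinguish copies 0 and 2. A profile consists of $(x,\tilde x)$ and $(y,\tilde y)$. The three copies are played by $(x,y)$, $(x,\tilde y)$ and $(\tilde x,y)$ respectively.

THEOREM 5.5. *Let $\omega$ be steep and weakly admissible for all payoffs on $\Gamma^+$, and let $0<\epsilon\le1/24$. For any rule choosing step sizes $\gamma_t\in(0,1]$, there are payoffs in $[-24\epsilon,24\epsilon]$ on which MP needs at least $10^{-5}\sqrt b\,R^{d-1}/\epsilon$ iterations to reach $\epsilon_{\rm sad}\le\epsilon$.*

PROOF. For each pure profile $(x^*,y^*)$ of $\Gamma$, define a game on $\Gamma^+$. In copy 1, player 1 pays $24\epsilon$ if he ever departs from $x^*$. In copy 2, player 2 pays $24\epsilon$ if she ever departs from $y^*$. All other payoffs are zero. Suppose that MP reaches accuracy $\epsilon$ within $T$ iterations on each of these games.

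*The outputs are close to the pure profiles.* The residual equals $8\epsilon$ times the sum of the two players' departure probabilities, each maximized over the opponent's strategies. Each of these probabilities is therefore at most $1/8$.

The opponent can steer toward any leaf consistent with $x^*$. Hence $x\ge\frac78x^*$ coordinatewise, and likewise for $y$. It follows that

$$x=\tfrac78x^*+\tfrac18x^\circ,\qquad y=\tfrac78y^*+\tfrac18y^\circ \tag{5}$$

for some strategies $x^\circ,y^\circ$ of $\Gamma$.

*The outputs have small values of $\omega$.* By steepness, all iterates are interior. Their optimality conditions show that $v_t$ minimizes

$$\omega+\Big\langle\gamma_tF(z_t)+\sum_{k<t}\gamma_kF(v_k),\ \cdot\ \Big\rangle .$$

Expected payoffs lie in $[-8\epsilon,8\epsilon]$, so each function $\langle F(z),\cdot\rangle$ varies by at most $32\epsilon$ on $\mathcal Z$. Thus $\omega(v_t)\le\min\omega+32\epsilon t$. By convexity, each output has value at most $\min\omega+32\epsilon T$.

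*The outputs support a large gain.* Fix the test of Lemma 5.3. Since

$$\langle F(e),e'\rangle=\langle e'_x,Ae_y\rangle-\langle e_x,Ae'_y\rangle,$$

the gain is bilinear in the two random strategies. Its largest absolute value $G^*$ on this test is therefore attained by a random pure profile $(x^*,y^*)$. Moreover, $G^*\ge\sqrt bR^{d-1}/17$.

Let $\zeta$ be the output of MP for this random profile. Expanding (5), its components $(x,y)$ satisfy

$$|G(x,y)|\ge\big(\tfrac{49}{64}-\tfrac{15}{64}\big)G^*\ge G^*/2 .$$

Transfer the test to $\Gamma^+$ by placing each $u^i$ in copy 0 and zero payoffs elsewhere. The gain of $\zeta$ is then $G(x,y)/3$. Lemma 5.2 gives $32\epsilon T\ge G^*/96$, and $32\cdot96\cdot17<10^5$. □

## 6. A COUPLED DILATED ENTROPY FUNCTION WITH MATCHING WIDTH

Consider any game tree with at most $d\ge2$ decisions per play. A decision node has *level* $k$ if exactly $k-1$ decisions precede it. Let $\mathcal H_k$ be the set of these nodes. An information set may contain nodes of different levels.

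Suppose that the nodes of level $k$ have at most $m_k$ actions, where $m_1\ge\dots\ge m_d\ge2$. Put

$$\Lambda_k=1+\ln m_k,\qquad \mu_k=\sqrt{\Lambda_k}\,\ln\Lambda_k,\qquad K_k=K(m_k):=1+\Lambda_k+2\mu_k .$$

With $H$ denoting Shannon entropy, define

$$\psi_1=\ln m_1-H,\qquad \psi_k=\Lambda_k\ln\frac{\Lambda_k}{1+H}\quad(k\ge2).$$

Then $0\le\psi_1\le\ln m_1$, and $0\le\psi_k\le\Lambda_k\ln\Lambda_k$ for $k\ge2$.

*Definition* 6.1. For $1\le j\le d$, let

$$\omega_j(x,y)=\sum_{k=1}^j\beta_k\sum_{h\in\mathcal H_k}\pi_h\,\psi_k(\sigma_h),\qquad \beta_k=K_{k+1}\cdots K_j .$$

Terms with $\pi_h=0$ are zero, so $\omega_j$ is continuous on $\mathcal Z$.

As in Kroer et al. [2015], the weights grow exponentially toward the root. The main change is that each term is also scaled by the reach probabilities of chance and of the opponent.

THEOREM 6.2. *The function $\omega=21\big(K_d^{1/2}\omega_{d-1}+K_d^{-1/2}\omega_d\big)$ is a steep d.g.f. that is admissible for all payoffs on the tree. Its width is at most $42\,K_1\cdots K_{d-1}K_d^{1/2}$.*

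### 6.1. Preliminaries for the proof of Theorem 6.2

For $0\le k\le d$, let $\mathcal C_k$ consist of $\mathcal H_{k+1}$ and the leaves preceded by at most $k$ decisions. Every play meets $\mathcal C_k$ exactly once, and $\mathcal C_d$ is the set of leaves.

For $z\in\mathcal Z^o$ and a direction $(\dot x,\dot y)$ parallel to $\mathcal Z$, put

$$\xi_h=\dot x_h/x_h,\qquad\eta_h=\dot y_h/y_h,\qquad S_k=\sum_{h\in\mathcal C_k}\pi_h(\xi_h^2+\eta_h^2).$$

Then $S_0=0$, and we set $S_{-1}=0$.

LEMMA 6.3. *The second derivative of $\omega_j$ at $z$ in the direction $(\dot x,\dot y)$ is at least $S_j$. Moreover, $0\le\omega_j\le K_1\cdots K_j$.*

PROOF. Let $f_h=\sum_a\dot\sigma_h(a)^2/\sigma_h(a)$. At a node of player 1, the increment $\xi_{ha}-\xi_h=\dot\sigma_h(a)/\sigma_h(a)$ has mean zero and variance $f_h$ under $\sigma_h$, while $\eta$ does not change. Nodes of player 2 are symmetric, and chance changes neither quantity. Hence

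$$S_k-S_{k-1}=\sum_{h\in\mathcal H_k}\pi_hf_h. \tag{6}$$

On each play, at least one of $\xi,\eta$ has the same value at $\mathcal C_k$ as at $\mathcal C_{k-1}$. The Cauchy–Schwarz inequality therefore gives

$$\sum_{h\in\mathcal C_k}\pi_h|\xi_h\eta_h|\le\sqrt{S_kS_{k-1}}. \tag{7}$$

Take a node $h\in\mathcal H_k$ of player 1, with $k\ge2$. Write $\psi=\psi_k(\sigma_h)$, $\psi'=\langle\nabla\psi_k,\dot\sigma_h\rangle$ and $\psi''=\dot\sigma_h^T\nabla^2\psi_k\dot\sigma_h$. Differentiation gives

$$\psi''=\frac{\Lambda_k}{1+H(\sigma_h)}f_h+\frac{(\psi')^2}{\Lambda_k}\ge f_h+\frac{(\psi')^2}{\Lambda_k}.$$

The dilation $x_h\psi_k(\sigma_h)$ has first derivative $x_h(\xi_h\psi+\psi')$ and second derivative $x_h\psi''$. Completing the square in $\psi'$, the second derivative of $\pi_h\psi_k(\sigma_h)$ satisfies

$$\pi_h\big(\psi''+2\eta_h\psi'+2\xi_h\eta_h\psi\big)\ge\pi_h\big(f_h-\Lambda_k\eta_h^2-2\Lambda_k\ln\Lambda_k\,|\xi_h\eta_h|\big).$$

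For player 2, exchange $\xi$ and $\eta$. Now sum over $\mathcal H_k$ and apply (6), (7), and

$$2\Lambda_k\sqrt{S_{k-1}S_{k-2}}\le\sqrt{\Lambda_k}\,(S_{k-1}+\Lambda_kS_{k-2}).$$

Before weighting by $\beta_k$, level $k$ contributes at least

$$S_k-(1+\Lambda_k+\mu_k)S_{k-1}-\mu_k\Lambda_kS_{k-2}. \tag{8}$$

Level one contributes exactly $S_1$, so (8) holds there too.

In the weighted sum of (8), the coefficient of $S_j$ is one. For $2\le k\le j$, the coefficient of $S_{k-1}$ is

$$\beta_k\mu_k-\beta_{k+1}\mu_{k+1}\Lambda_{k+1},$$

where the last term is absent if $k=j$. This is nonnegative because $\beta_{k+1}\Lambda_{k+1}\le\beta_k$ and $\mu_{k+1}\le\mu_k$. The first claim follows.

For the second claim, use $\sum_{h\in\mathcal H_k}\pi_h\le1$ and $\beta_k\Lambda_k\le\beta_{k-1}-\beta_k$:

$$\omega_j\le\beta_1\ln m_1+\ln\Lambda_1\sum_{k=2}^j\beta_k\Lambda_k\le\beta_1(\ln m_1+\ln\Lambda_1)\le\beta_1K_1.\qquad\square$$

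To pass from second derivatives to (1), define

$$D_j(z,z')=\sum_{h\in\mathcal C_j}c_h\Big[\big(\sqrt{x_h}-\sqrt{x'_h}\big)^2y_h+\big(\sqrt{y_h}-\sqrt{y'_h}\big)^2x_h\Big].$$

LEMMA 6.4. *For $z,z'\in\mathcal Z^o$, the Bregman distance of $\omega_j$ satisfies $V_z(z')\ge\frac4{21}\max\{D_j(z,z'),D_j(z',z)\}$.*

PROOF. Both values of $D_j$ are at most

$$I=\sum_{h\in\mathcal C_j}c_h\Big[(x_h-x'_h)^2\frac{y_h+y'_h}{x_h+x'_h}+(y_h-y'_h)^2\frac{x_h+x'_h}{y_h+y'_h}\Big].$$

Each coordinate of $(1-t)z+tz'$ lies between $\min(t,1-t)$ and $\max(t,1-t)$ times the corresponding coordinate of $z+z'$. Lemma 6.3 and Taylor's formula give

$$V_z(z')\ge I\int_0^1(1-t)\frac{\min(t,1-t)}{\max(t,1-t)}\,dt=\big(\ln2-\tfrac12\big)I\ge\tfrac4{21}I.\qquad\square$$

The next lemma is the source of the half-integer exponent in the upper bound.

LEMMA 6.5. *For $z,z'\in\mathcal Z$ and $\lambda>0$,*

$$\sum_{h\text{ leaf}}c_h|x_h-x'_h|\,|y_h-y'_h|\le4\lambda D_{d-1}(z,z')+\frac4\lambda D_d(z,z').$$

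PROOF. The summand equals $P_hQ_h$, where

$$P_h=\sqrt{c_h}\,\big|\sqrt{x_h}-\sqrt{x'_h}\big|\big(\sqrt{y_h}+\sqrt{y'_h}\big),\qquad Q_h=\sqrt{c_h}\,\big|\sqrt{y_h}-\sqrt{y'_h}\big|\big(\sqrt{x_h}+\sqrt{x'_h}\big).$$

Fix $j$, and let $\rho_{xy}$ be the Euclidean unit vector $(\sqrt{c_hx_hy_h})_{h\in\mathcal C_j}$. We have $\langle\rho_{xy},\rho_{x'y'}\rangle=\langle\rho_{x'y},\rho_{xy'}\rangle$, so

$$\|\rho_{xy}-\rho_{x'y'}\|=\|\rho_{x'y}-\rho_{xy'}\|.$$

This is the cut-and-paste identity of Bar-Yossef et al. [2004]. The parallelogram law, followed by the triangle inequality through $\rho_{xy}$, gives

$$\sum_{h\in\mathcal C_j}(P_h^2+Q_h^2)=2\|\rho_{xy}-\rho_{x'y'}\|^2+2\|\rho_{x'y}-\rho_{xy'}\|^2=4\|\rho_{x'y}-\rho_{xy'}\|^2\le8D_j(z,z'). \tag{9}$$

Now fix $g\in\mathcal C_{d-1}$. At least one player has no decision at or below $g$. Suppose it is player 2. Over the leaves $h$ at or below $g$, the values $y_h,y'_h$ are constant, while $\sum_hc_hx_h=c_gx_g$ and $\sum_hc_hx'_h=c_gx'_g$.

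The triangle inequality then gives $\sum_hQ_h^2\le Q_g^2$, and hence

$$\sum_hP_hQ_h\le\frac\lambda2Q_g^2+\frac1{2\lambda}\sum_hP_h^2 .$$

In the other case, exchange $P$ and $Q$. Sum over $g$, and apply (9) with $j=d-1$ and $j=d$. □

### 6.2. Proof of Theorem 6.2

PROOF. Lemma 6.3 gives convexity and the bound on the width.

*Admissibility.* The left-hand side of (1) equals

$$\langle x'-x'',A(y'-y)\rangle-\langle x'-x,A(y'-y'')\rangle .$$

Since $|u_h|\le1$, Lemma 6.5 bounds these two terms. Apply it with $\lambda=\sqrt{K_d}$ to the pairs $(z',(x'',y))$ and $(z',(x,y''))$. By definition,

$$D_j(z',(x'',y))+D_j(z',(x,y''))=D_j(z',z)+D_j(z',z'').$$

Lemma 6.4 now gives (1).

*Steepness.* Move from a boundary point $z$ a fraction $t$ of the way toward an interior point. Terms with $\pi_h(z)=0$ increase by $O(t)$. In every other term, $\pi_h$ changes by $O(t)$, and $\sigma_h$ moves a fraction of order $t$ toward a positive distribution. By convexity of $\psi_k$, such a term increases by at most $O(t)$.

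Since $z$ is on the boundary, some reached decision node has an action of probability zero. The entropy at that node rises by order $t\ln(1/t)$, so its term falls by that order. The directional derivative is $-\infty$. □

Taking $m_k=m$ proves the upper bound on $\kappa_{\rm tree}$ in Theorem 4.1.

### 6.3. Using the payoffs

It remains to bound $\kappa_{\rm game}$. Given a game, form an auxiliary game as follows. Make every information set a singleton. Replace the subtree at each $h\in\mathcal H_d$ by a binary decision of the same player, with payoffs $\pm1$. Halve the payoffs at all other leaves.

Map each profile $z$ to a profile $\hat z$ of the auxiliary game, keeping the behavior at levels below $d$. At a level-$d$ node $h$ of player 1, set

$$\hat x_{h,\pm}=\tfrac12x_h\pm\tfrac14\sum_a\bar u_{ha}x_{ha},$$

where $\bar u_{ha}\in[-1,1]$ is the payoff after action $a$, averaged over chance. Do the same for player 2.

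This map acts linearly on each player's strategy, sends interior points to interior points, and halves the expected payoff. Let $\hat\omega$ be the function of Theorem 6.2 for the auxiliary tree, with $m_1=\dots=m_{d-1}=m$ and $m_d=2$. Then $z\mapsto2\hat\omega(\hat z)$ is admissible for the original game.

Since $K(2)<4.07$, its width is less than $169.5\,K(m)^{d-1}$. Adding a sufficiently small positive multiple of the function $\omega$ of the original tree makes it steep and keeps it admissible. This completes the proof of Theorem 4.1. □

## 7. THEORETICAL COMPARISON OF BOUNDS

The factors $|S_Q|$ and $M$ cannot simply be deleted from the bound of Kroer et al. [2015]. Take $q=b=1$ and $\ell=3$ in Theorem 5.1. The game has at most 32 actions per decision, and $R=3/2$. With $d=2d_Q$, every weakly admissible d.g.f. has width at least $(9/4)^{d_Q}/450$. This grows faster than $d_Q2^{d_Q}$.

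Nor does Sherman's logarithmic width extend to all EFGs. Take $q=b=1$ and $\ell=7$, which gives 1024 actions and $R=7/2$. Replace each such decision by ten binary decisions of the same player. This changes the strategy spaces only by an affine isomorphism. The resulting game has $N=2\cdot1024^{d-1}$ leaves and depth $O(\log N)$. Since $7/2>1024^{0.18}$, every weakly admissible d.g.f. for it has width at least $(N/2)^{0.18}/300$.

The coupled function improves on the $O(M\ln m)$ bound when $M$ is large compared with $K(m)^{d}$. This happens on $\Gamma$ for fixed $d$ and large $m$, and in games with few decisions and many observed chance outcomes. On deep trees with few actions, the earlier bound can be smaller.

For fixed $d$, large $m$ and $\epsilon\le1/24$, Fact 3.2 and Theorems 5.5 and 6.2 also determine the worst-case iteration count of MP with unit steps. With the best steep d.g.f. that is admissible for all payoffs on the tree, it has order $(\ln m)^{d-1/2}/\epsilon$.

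## 8. CONCLUSIONS

We determined, for large $m$, the least worst-case width of a d.g.f. that satisfies the mirror prox inequality on an EFG. It has order $(\ln m)^{d-1/2}$ when the tree is known, and $(\ln m)^{d-1}$ when the payoffs are known as well.

The lower bounds concern functions that satisfy this inequality, or its relaxed form, everywhere. They do not restrict line searches that check it only along the iterates. They also do not restrict arbitrary algorithms, since backward induction solves every game on $\Gamma$.

The upper bounds count iterations with exact prox-mappings. We know no closed form for the prox-mapping of the coupled function and make no claim about running time. Computing it cheaply is one natural next question. Another is to find the exact worst-case exponent of $N$ for binary-action games.
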